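\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{KL}}
\newcommand{\Var}{\operatorname{Var}}

\title{Coupled GFlowNet Training by a Variance Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative Flow Networks (GFlowNets) can be trained by policy gradients while their backward policy is fitted to a guide. The theorem of Niu, Wu, Fan and Qian (2024) behind this coupled strategy bounds the guided forward objective by the two objectives actually minimized. We give a short proof of it, with its stated constant, from the concavity of the logarithm and one variance estimate. The printed argument misquotes Pinsker's inequality and, once corrected, gives twice the stated error term. We know of no earlier valid proof at full strength. We also examine the trust-region theorem of the same paper. Its forward bound is false for every horizon $T\ge5$, and we prove it with the optimal horizon factor in a few lines, without transition matrices.
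\end{abstract}

\section{Introduction}
A Generative Flow Network (GFlowNet) builds a combinatorial object $x$ by walking through a Directed Acyclic Graph (DAG), and is trained so that the law of $x$ is proportional to a reward $R(x)$ \citep{bengio2021}. A forward policy performs the walk. A backward policy divides the reward of $x$ among the walks that lead to it, and may itself be trained to imitate a guide \citep{shen2023}.

\citet{niu2024} cast both training problems as Reinforcement Learning (RL) with policy-dependent rewards and solve them together. Their Theorem~3.5 justifies this by the inequality
\begin{equation}\label{eq:target}
J_F^G\le J_F+J_B^G+(T-1)R_B^{G,\max}\sqrt{\frac{J_F+\log Z^*-\log Z}{2}},
\end{equation}
whose notation is recalled in Section~\ref{sec:prelim}. It heads their performance analysis, and we take it as their main theorem.

The printed proof uses H\"older's inequality and then $\|P-Q\|_1\le\sqrt{\KL(P,Q)/2}$. Pinsker's inequality gives only $\|P-Q\|_1\le\sqrt{2\KL(P,Q)}$, so that argument establishes \eqref{eq:target} with the last term doubled. Nevertheless \eqref{eq:target} is true. The function being averaged is a log-likelihood ratio, and its negative values are rare enough to be absorbed in a variance estimate. This note contains the following:
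\begin{itemize}
\item We prove \eqref{eq:target} as stated, including for non-Markovian guides (Theorem~\ref{thm:main}). The proof, in Appendix~\ref{app:main}, takes less than a page. It invokes no lemma of \citet{niu2024}, and neither Pinsker's inequality nor any concentration inequality.
\item We correct their trust-region bound (Theorem~\ref{thm:trust}). A telescoping sum replaces their analysis of nilpotent matrices and absorbing chains. We also condense their gradient equivalences to one identity.
\item We give two exactly solvable examples. The first shows that the factor $T-1$ in \eqref{eq:target} is within $1$ of optimal. The second refutes the printed trust-region bound and shows that our forward bound is sharp.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}
We work on a finite graded DAG with layers $\mathcal S_0=\{s^0\},\mathcal S_1,\dots,\mathcal S_T=\{s^f\}$, where $T\ge2$. Edges join consecutive layers, and every state lies on a complete trajectory $\tau=(s_0,\dots,s_T)$. The generated object is $x=s_{T-1}$. For a distribution $p$ and a positive weight $w$, not necessarily normalized, write $\KL(p,w)=\E_p\log(p/w)$.

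\subsection{GFlowNets}
The target is $P^*(x)=R(x)/Z^*$, where $R>0$ and $Z^*=\sum_xR(x)$. A forward policy $\pi_F$, a backward policy $\pi_B$ and a guide $\pi_G$ define the distributions
\[
P_F(\tau)=\prod_{t=1}^{T}\pi_F(s_t|s_{t-1}),\qquad
P_B(\tau|x)=\prod_{t=1}^{T-1}\pi_B(s_{t-1}|s_t),\qquad
P_G(\tau|x)=\prod_{t=1}^{T-1}\pi_G(s_{t-1}|\tau_{\ge t}).
\]
The guide may depend on the whole suffix $\tau_{\ge t}=(s_t,\dots,s_T)$. All three are positive on edges, so that the logarithmic rewards below are defined. Let $P_F^\top$ be the law of $x$ under $P_F$. For a law $\rho$ of $x$, put $P_{B,\rho}(\tau)=\rho(x)P_B(\tau|x)$ and $P_{G,\rho}(\tau)=\rho(x)P_G(\tau|x)$.

\subsection{GFlowNet Training}
Let $Z>0$ be the current estimate of $Z^*$. The Trajectory Balance (TB) loss \citep{malkin2022} is $L_{TB}=\ell^2$, where
\[
\ell(\tau)=\log\frac{Z\,P_F(\tau)}{R(x)P_B(\tau|x)}.
\]
The objectives in \eqref{eq:target} are
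\[
J_F=\E_{P_F}\ell,\qquad
J_F^G=\E_{P_F}\log\frac{Z\,P_F(\tau)}{R(x)P_G(\tau|x)},\qquad
J_B^G=\E_{P_{B,\rho}}\log\frac{P_B(\tau|x)}{P_G(\tau|x)}.
\]
The guided one-step rewards, their sum and their maximum are
\[
f_t=\log\frac{\pi_B(s_{t-1}|s_t)}{\pi_G(s_{t-1}|\tau_{\ge t})},\qquad
f=\sum_{t=1}^{T-1}f_t,\qquad
R_B^{G,\max}=\max_{t,\tau}|f_t|.
\]
Directly from the definitions,
\begin{equation}\label{eq:D}
D:=\KL(P_F,P_{B,P^*})=J_F+\log Z^*-\log Z.
\end{equation}

For trust regions we treat both directions at once. A policy $\pi$ generates a path $z_0,\dots,z_H$. Each move has reward $\log(\pi/\kappa)$ for a fixed positive weight $\kappa$, and $J$ is the expected total reward.
\begin{itemize}
\item In the forward problem, $H=T$, $\pi=\pi_F$ and $\kappa=\pi_B$, with $\kappa=R(x)/Z$ on the last edge.
\item In the backward problems, $H=T-1$, $z_0=x\sim\rho$ and $\pi=\pi_B$, with $\kappa=\pi_F$ or $\kappa=\pi_G$. In the guided case a state $z_j$ includes its history.
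\end{itemize}
Let $V(z)$ be the expected remaining reward under $\pi$, so that $V(z_H)=0$. The advantage of a move is
\[
A(z,z')=\log\frac{\pi(z'|z)}{\kappa(z,z')}+V(z')-V(z).
\]
Finally, $d$ is the average of the laws of $z_0,\dots,z_{H-1}$.

\section{Guarantees for Policy-based GFlowNet Training}
We begin with the gradient identities that link these objectives to the TB loss. We then state the two performance bounds, whose proofs are independent of those identities and of each other.

\subsection{Gradient Equivalence}
Let $\pi_F$ and $Z$ depend differentiably on $\theta$, and $\pi_B$ on a separate parameter $\phi$. As in the appendix of \citet{niu2024}, $\widehat Z$ equals $Z$ but is held constant under differentiation. Put $\mu=Z/\widehat Z$ and $\widetilde P_B(\tau)=R(x)P_B(\tau|x)/\widehat Z$.

\begin{proposition}[Propositions 3.1 and 3.3 of \citealp{niu2024}]\label{prop:grad}
For fixed $\rho$,
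\begin{align*}
\tfrac12\E_{P_F}\nabla_\theta L_{TB}
&=\nabla_\theta\big[\mu\KL(P_F,\widetilde P_B)\big]
=\nabla_\theta\big[\mu D+\tfrac12(\log Z-\log Z^*)^2\big],\\
\tfrac12\E_{P_{B,\rho}}\nabla_\phi L_{TB}
&=\nabla_\phi\,\E_\rho\KL\big(P_B(\cdot|x),P_F(\cdot|x)\big).
\end{align*}
In the second line, $P_F(\cdot|x)$ may be multiplied by any positive function of $x$ that does not depend on $\phi$. That line also holds with $f^2$ in place of $L_{TB}$ and $P_G$ in place of $P_F$.
\end{proposition}
See Appendix~\ref{app:grad} for the proof.

\subsection{Performance Analysis}
\begin{theorem}[Theorem 3.5 of \citealp{niu2024}]\label{thm:main}
Let $\rho=P_F^\top$. Then
\[
J_F^G-J_F-J_B^G\le(T-1)R_B^{G,\max}\sqrt{\frac{D-\KL(P_F^\top,P^*)}{2}}.
\]
In particular, \eqref{eq:target} holds.
\end{theorem}

The proof is in Appendix~\ref{app:main}. To see the idea, write $r=R_B^{G,\max}$. The last backward move is forced, so $f\le(T-2)r$. If also $f\ge-r$, then $f$ would lie in an interval of length $(T-1)r$, which is exactly the constant wanted. That lower bound can fail pointwise. But the usual variance bound uses membership in this interval only through
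\[
\E\big[(f+r)\big((T-2)r-f\big)\big]\ge0,
\]
and this averaged statement follows from a change of measure to the guide.

The second bound concerns a single update from $\pi$ to $\pi'$, with $\kappa$ and the initial law held fixed. Primes mark the quantities belonging to $\pi'$.

\begin{theorem}\label{thm:trust}
In any of the three problems, let $H\ge2$ and suppose that $\E_{d'(z)}\KL(\pi'(\cdot|z),\pi(\cdot|z))<\zeta$. Put $\bar A(z)=\E_{\pi'(z'|z)}A(z,z')$ and $\epsilon=\max_z|\bar A(z)|$. Then
\[
\frac{J'-J}{H}\le\E_d\bar A+\zeta+\frac{H-2}{\sqrt H}\,\epsilon\sqrt{2\zeta}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:trust}. Theorem~3.6 of \citet{niu2024} asserts this bound with $1$ in place of $(H-2)/\sqrt H$. That assertion therefore holds for $H\le4$. Proposition~\ref{prop:tree} refutes its forward case for every $T\ge5$. The slip is in their Lemma~B.5, where a factor $1/T$ is absorbed into $d'$ and also kept outside the norm.

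\subsection{Related Work}
\paragraph{GFlowNet training}
The gradient equivalence between TB and KL objectives originates with \citet{malkin2023}, and guided TB with \citet{shen2023}. The statement \eqref{eq:target} and its reduction to a difference of two means of $f$ are due to \citet{niu2024}. Later work studies critics for this framework \citep{niu2026}, proximal updates \citep{zykova2026}, and convergence under a changing backward policy \citep{hu2026}.

\paragraph{Entropy and concentration}
Bounding a variance under exponential tilting and then applying Jensen's inequality is a textbook route to the lemma of \citet{hoeffding1963} and to Pinsker's inequality; see \citet[Chapters 2 and 4]{blm2013}. Steps 2 and 3 of our proof follow that route. The product of the distances to the two ends of an interval is the device of \citet{bhatia2000}. Trading a lower bound for a second-moment condition is also classical \citep{hoeffding1963,bentkus2004}.

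\paragraph{Bounded likelihood ratios}
The chord estimate in Step 1 is equivalent to the known bound $\KL(p,q)\le r\tanh(r/2)$ for $|\log(p/q)|\le r$; see \citet{cuff2016}. \citet{dwork2016} study the concentration of log-likelihood ratios about their means in differential privacy. What we add is the change of measure \eqref{eq:key}, which turns the one-step estimate into the required moment condition for the whole sum.

\paragraph{Policy-based RL}
The telescoping identity behind Theorem~\ref{thm:trust} is that of \citet{kakade2002}. Its form for policy-dependent rewards appears in the proof of Lemma~C.2 of \citet{niu2024}, whose bound is modeled on \citet{schulman2015} and \citet{achiam2017}. \citet{li2025} apply Pinsker's inequality to whole trajectories in finite-horizon problems with fixed rewards, and we do the same here.

\section{Examples}
Two families of DAGs test the constants above. Appendix~\ref{app:examples} contains the calculations.

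\subsection{A Funnel}
Here all trajectories merge into a single terminal state.

\begin{proposition}\label{prop:funnel}
Fix $T\ge3$ and take $\rho=P_F^\top$.
\begin{enumerate}
\item If \eqref{eq:target} always holds with $C$ in place of $T-1$, then $C\ge\max\{2,T-2\}$.
\item If $J_F^G-J_F-J_B^G\le CR_B^{G,\max}\cdot\frac12\|P_F-P_{B,\rho}\|_1$ always holds, then $C\ge2(T-2)$.
\end{enumerate}
\end{proposition}
Since $2(T-2)>T-1$ for $T\ge4$, the printed proof cannot be repaired by improving the constant in its H\"older step.

\subsection{A Binary Tree}
Here the first move decides the sign of the mean advantage at every later branching.

\begin{proposition}\label{prop:tree}
For each $T\ge3$, the factor $(T-2)/\sqrt T$ in the forward case of Theorem~\ref{thm:trust} cannot be decreased. For $T=5$, there is an instance satisfying its hypotheses with
\[
\frac{J'-J}{T}>0.06\qquad\text{and}\qquad \E_d\bar A+\zeta+\epsilon\sqrt{2\zeta}<0.05.
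\]
\end{proposition}

\section{Conclusion, Limitations and Future Work}
The coupled training guarantee holds with its stated constant. Its whole proof is a standard proof of Pinsker's inequality with one extra estimate. A reader who accepts twice the error term and takes Pinsker's inequality for granted has a shorter route, namely the corrected original argument, but that route does not reach \eqref{eq:target}. The trust-region guarantee cannot be proved as printed, and Theorem~\ref{thm:trust} replaces it. We offer no simplification of the remaining theorem of \citet{niu2024}, on stationarity, whose proof is the standard descent argument. For $T\ge4$, we leave open where in $[T-2,T-1]$ the best constant in \eqref{eq:target} lies.

\begin{thebibliography}{99}
\bibitem[Achiam et~al.(2017)]{achiam2017}
Achiam, J., Held, D., Tamar, A., and Abbeel, P. Constrained policy optimization. \emph{ICML}, 2017.

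\bibitem[Bengio et~al.(2021)]{bengio2021}
Bengio, E., Jain, M., Korablyov, M., Precup, D., and Bengio, Y. Flow network based generative models for non-iterative diverse candidate generation. \emph{NeurIPS}, 2021.

\bibitem[Bentkus(2004)]{bentkus2004}
Bentkus, V. On Hoeffding's inequalities. \emph{Annals of Probability}, 32, 2004. arXiv:math/0410159.

\bibitem[Bhatia \& Davis(2000)]{bhatia2000}
Bhatia, R. and Davis, C. A better bound on the variance. \emph{American Mathematical Monthly}, 107, 2000.

\bibitem[Boucheron et~al.(2013)]{blm2013}
Boucheron, S., Lugosi, G., and Massart, P. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Cuff \& Yu(2016)]{cuff2016}
Cuff, P. and Yu, L. Differential privacy as a mutual information constraint. arXiv:1608.03677, 2016.

\bibitem[Dwork \& Rothblum(2016)]{dwork2016}
Dwork, C. and Rothblum, G.~N. Concentrated differential privacy. arXiv:1603.01887, 2016.

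\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 1963.

\bibitem[Hu et~al.(2026)]{hu2026}
Hu, R., Chen, Y., Li, Z., and Huang, L. Towards understanding the training of GFlowNets: A theoretical perspective. arXiv:2610.13711, 2026.

\bibitem[Kakade \& Langford(2002)]{kakade2002}
Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.

\bibitem[Li et~al.(2025)]{li2025}
Li, Y., Liu, J., Xu, J., Tong, Y., Li, Z., Liu, Q., and Wang, B. Trust region masking for long-horizon LLM reinforcement learning. arXiv:2512.23075, 2025.

\bibitem[Malkin et~al.(2022)]{malkin2022}
Malkin, N., Jain, M., Bengio, E., Sun, C., and Bengio, Y. Trajectory balance: Improved credit assignment in GFlowNets. \emph{NeurIPS}, 2022.

\bibitem[Malkin et~al.(2023)]{malkin2023}
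Malkin, N., Lahlou, S., Deleu, T., Ji, X., Hu, E., Everett, K., Zhang, D., and Bengio, Y. GFlowNets and variational inference. \emph{ICLR}, 2023. arXiv:2210.00580.

\bibitem[Niu et~al.(2024)]{niu2024}
Niu, P., Wu, S., Fan, M., and Qian, X. GFlowNet training by policy gradients. \emph{ICML}, 2024. arXiv:2408.05885.

\bibitem[Niu et~al.(2026)]{niu2026}
Niu, P., Wu, S., and Qian, X. Evaluating GFlowNet from partial episodes for stable and flexible policy-based training. arXiv:2603.01047, 2026.

\bibitem[Schulman et~al.(2015)]{schulman2015}
Schulman, J., Levine, S., Abbeel, P., Jordan, M., and Moritz, P. Trust region policy optimization. \emph{ICML}, 2015.

\bibitem[Shen et~al.(2023)]{shen2023}
Shen, M.~W., Bengio, E., Hajiramezanali, E., Loukas, A., Cho, K., and Biancalani, T. Towards understanding and improving GFlowNet training. \emph{ICML}, 2023. arXiv:2305.07170.

\bibitem[Williams(1992)]{williams1992}
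Williams, R.~J. Simple statistical gradient-following algorithms for connectionist reinforcement learning. \emph{Machine Learning}, 8, 1992.

\bibitem[Zykova-Myzina et~al.(2026)]{zykova2026}
Zykova-Myzina, A., Gritsaev, T., Tiapkin, D., and Morozov, N. Proximal policy optimization for amortized discrete sampling. arXiv:2606.15793, 2026.
\end{thebibliography}

\appendix

\section{Gradient Equivalence}\label{app:grad}
\begin{proof}[Proof of Proposition~\ref{prop:grad}]
Let $p$ be a parametrized distribution and $w$ a fixed positive weight. Since $\sum\nabla p=0$, we have the score-function identity \citep{williams1992}
\[
\nabla\KL(p,w)=\E_p\big[(\log(p/w)+b)\nabla\log p\big]\qquad\text{for every constant }b.
\]
For the backward statements, fix $x$ and take $p=P_B(\cdot|x)$. Up to a constant, $-\ell$ equals $\log(p/w)$ for any positive multiple $w$ of $P_F(\cdot|x)$. Likewise $f=\log(p/w)$ for $w=P_G(\cdot|x)$. Both $-\ell$ and $f$ have gradient $\nabla_\phi\log p$, so averaging over $\rho$ gives the claims.

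For the forward statement, take $p=P_F$. Then
\[
\tfrac12\E_{P_F}\nabla_\theta\ell^2=\E_{P_F}\big[\ell\,(\nabla_\theta\log P_F+\nabla_\theta\log Z)\big]=\nabla_\theta D+J_F\nabla_\theta\log Z.
\]
The other two expressions have the same value by the product rule, because $\mu=1$, $\nabla_\theta\mu=\nabla_\theta\log Z$, and $\KL(P_F,\widetilde P_B)=D+\log\widehat Z-\log Z^*$ has value $J_F$.
\end{proof}

\section{Performance Analysis}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Write $P=P_F$, $Q=P_{B,\rho}$, $G=P_{G,\rho}$, $r=R_B^{G,\max}$ and $L=(T-1)r$. Then $f=\log(Q/G)$, and the definitions give
\[
J_F^G-J_F-J_B^G=\E_Pf-\E_Qf,\qquad K:=\KL(P,Q)=D-\KL(\rho,P^*).
\]
So we must show that $\E_Pf-\E_Qf\le L\sqrt{K/2}$. We may assume $r>0$, since otherwise $f=0$. States in $\mathcal S_1$ have only one parent, so $f_1=0$. Put
\[
u=f+r,\qquad v=L-u=\sum_{t=2}^{T-1}(r-f_t)\ge0.
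\]

\emph{Step 1: changing measure.}
On $[e^{-r},e^r]$, the concave function $r+\log y$ lies above its chord, whose value at $y=1$ is $c=2r/(1+e^r)$. Hence $\E[r+\log Y]\ge c$ for every $Y$ with mean $1$ and values in this interval. Conditioning on $\tau_{\ge t}$ shows that $\E_Qe^{-f_t}=\E_Ge^{f_t}=1$. Therefore
\[
\E_Q[r-f_t]\ge c,\qquad \E_G[r-f_t]=2r-\E_G[r+f_t]\le2r-c=e^rc.
\]
Summing over $t$ gives $\E_Gv\le e^r\E_Qv$. For $\lambda\ge0$ and every real $u$, we have $ue^{\lambda u}\ge u\ge1-e^{-u}$. Since $v\ge0$ and $Qe^{-u}=e^{-r}G$,
\begin{equation}\label{eq:key}
\E_Q\big[uv\,e^{\lambda u}\big]\ \ge\ \E_Q\big[v(1-e^{-u})\big]\ =\ \E_Qv-e^{-r}\E_Gv\ \ge\ 0.
\end{equation}

\emph{Step 2: bounding the variance.}
Let $\psi(\lambda)=\log\E_Qe^{\lambda u}$, and let $Q_\lambda$ be the distribution proportional to $Qe^{\lambda u}$. By \eqref{eq:key}, for all $\lambda\ge0$,
\[
\psi''(\lambda)=\Var_{Q_\lambda}u\le\E_{Q_\lambda}\Big[\Big(u-\frac L2\Big)^2\Big]=\frac{L^2}{4}-\E_{Q_\lambda}[uv]\le\frac{L^2}{4}.
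\]
As $\psi(0)=0$ and $\psi'(0)=\E_Qu$, it follows that $\psi(\lambda)\le\lambda\E_Qu+\lambda^2L^2/8$.

\emph{Step 3: comparing the means.}
By the concavity of the logarithm,
\[
\lambda\E_Pu-K=\E_P\log\frac{Qe^{\lambda u}}{P}\le\psi(\lambda).
\]
Consequently,
\[
\E_Pf-\E_Qf=\E_Pu-\E_Qu\le\inf_{\lambda>0}\Big(\frac K\lambda+\frac{\lambda L^2}{8}\Big)=L\sqrt{\frac K2}.
\]
Inequality \eqref{eq:target} follows from $K\le D$ and \eqref{eq:D}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trust}}\label{app:trust}
\begin{proof}
Let $P$ and $P'$ be the path laws of $\pi$ and $\pi'$. Expanding the logarithm of the product $P'/P$ gives
\[
K:=\KL(P',P)=H\,\E_{d'}\KL(\pi',\pi)<H\zeta.
\]
Along any path, the advantages sum to the old total reward minus $V(z_0)$. The new total reward is the old one plus $\log(P'/P)$. Since $\E V(z_0)=J$ under either law, averaging under $P'$ gives
\[
J'-J=K+\E_{P'}\sum_{j=0}^{H-1}\bar A(z_j)
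=K+H\,\E_d\bar A+(\E_{P'}-\E_P)\sum_{j=1}^{H-2}\bar A(z_j).
\]
The term $j=0$ drops out of the last sum because the initial laws agree. The term $j=H-1$ vanishes because the last move is forced. The remaining sum has absolute value at most $(H-2)\epsilon$. By Pinsker's inequality $\|P'-P\|_1\le\sqrt{2K}$, its contribution is at most $(H-2)\epsilon\sqrt{2H\zeta}$. Divide by $H$.
\end{proof}

\section{Details of the Examples}\label{app:examples}
\subsection{Proof of Proposition~\ref{prop:funnel}}
\begin{proof}
Let $n=T-2$ and $\mathcal S_{T-1-j}=\{+,-\}^j$ for $0\le j\le n$. Join $s^0$ to every word of length $n$. Later forward moves delete the last letter until the empty word is reached, and the empty word is joined to $s^f$. The first move determines the trajectory, so every positive trajectory law is some $P_F$. There is only one terminal state, so $D=\KL(P,Q)$ in the notation of Appendix~\ref{app:main}.

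Backward moves append letters. Call such a move \emph{biased} if $\pi_B(+)=\pi_G(-)=e^r/(1+e^r)$. Its rewards are $\pm r$.

For part 1, take $P\propto Qe^{\lambda f}$ and let $\lambda\downarrow0$. Then
\[
\E_Pf-\E_Qf=\lambda\Var_Qf+O(\lambda^2),\qquad D=\tfrac12\lambda^2\Var_Qf+O(\lambda^3),
\]
so $C\ge2\sqrt{\Var_Q(f/r)}$ whenever $R_B^{G,\max}=r$. We apply this twice.

First, make the first backward move biased and set $\pi_B=\pi_G$ elsewhere. As $r\downarrow0$, $\Var_Q(f/r)\to1$, so $C\ge2$.

Second, give the first backward move $\pi_B(+)=1/2$ and $\pi_G(+)=e^{-r}/2$. Its rewards are $r$ and $-\log(2-e^{-r})\in[-r,0]$. If the first letter is $+$, make all later letters biased. Otherwise set $\pi_B=\pi_G$ from then on. As $r\to\infty$, the bounded variable $f/r$ converges in law to the uniform distribution on $\{0,n\}$. Hence $C\ge n$.

For part 2, make every letter biased. Obtain $P$ from $Q$ by moving a small mass $\delta$ from the all-minus word to the all-plus word. Then $\frac12\|P-Q\|_1=\delta$ and $\E_Pf-\E_Qf=2nr\delta$.
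\end{proof}

\subsection{Proof of Proposition~\ref{prop:tree}}
\begin{proof}
Let $n=T-2$ and $0<\delta,\eta<1$. Generate $x=(\sigma,y_1,\dots,y_n)\in\{-1,1\}^{n+1}$ one coordinate at a time. Every prefix has one parent, so $\pi_B=1$. Set $R(x)=\exp(-\sum_iy_i/\eta)$ and let $\pi_F$ be uniform. The total reward is a constant plus $\sum_iy_i/\eta$. Choosing $\sigma$ therefore has advantage $0$, and choosing $y_i$ has advantage $y_i/\eta$.

Let $\pi_F'$ give $\sigma$ mean $\delta$, and give each $y_i$ mean $\sigma\eta$ conditionally on the past. Then $\bar A=\sigma$ on layers $1,\dots,n$ and $\bar A=0$ elsewhere. Thus $\epsilon=1$, $\E_d\bar A=0$ and
\[
J'-J=K+n\delta,\qquad K=\KL(P_F',P_F)=k(\delta)+nk(\eta),
\]
where
\[
k(z)=\frac{1+z}{2}\log(1+z)+\frac{1-z}{2}\log(1-z)=\frac{z^2}{2}+O(z^4).
\]
Every $\zeta>K/T$ is admissible. If the bound holds with a factor $C$, letting $\zeta\downarrow K/T$ gives $n\delta/T\le C\sqrt{2K/T}$. Letting $\eta\downarrow0$ and then $\delta\downarrow0$ yields $C\ge n/\sqrt T$.

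For the numerical instance, take $T=5$, $\delta=0.1$ and $\eta=0.01$. Then $K<0.0052$, so $\zeta=0.0011$ is admissible. We have $(J'-J)/T>0.06$, whereas $\zeta+\sqrt{2\zeta}<0.05$.
\end{proof}

\end{document}
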